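# Cryptographic Hardness of Inferring Unambiguous Linear Languages with Spliced or Non-Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Languages of unambiguous even linear grammars can be predicted in polynomial time from random samples and one round of membership queries, each spliced from three pieces of the samples. This note shows that evenness cannot be dropped, provided that there are pseudorandom functions in NC¹. Unambiguous linear languages then cannot be predicted in polynomial time with adaptive queries spliced from $o(\log n)$ pieces, where $n$ bounds grammar size and word length. Nor can they be predicted with one round of arbitrary queries. On the other hand, three-piece queries suffice for exact inference when equivalence queries and a well-chosen positive sample of polynomial size are available. The conjectures are then linear grammars whose derivations are counted modulo 2.

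**Key Words and Phrases:** grammatical inference, unambiguous linear language, even linear language, control set, membership query, pseudorandom function.

## 1. Introduction

Takada [15] reduced the inference of an even linear language to that of a regular control set. Mäkinen [11] used this indirect method to find subclasses inferable from positive samples. It is natural to ask how far efficient inference extends into the linear languages.

Positive results are known for deterministic classes and other subclasses [9,14,16]. Since unambiguous finite automata are learnable with queries [6], Takada's reduction also covers unambiguous even linear grammars. For arbitrary linear grammars, prediction is cryptographically hard even with membership queries [2]. That proof takes a union of overlapping consistency tests, so it depends on ambiguity. This note considers the case in between: linear grammars which are unambiguous but not even.

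Many inference algorithms obtain their queries by cutting and pasting samples. The typical query of distributional learning [8,17] places one or two observed factors in an observed context. Such queries are stronger than the Hamming-local queries of [3], which do not help even for finite automata [5]. Indeed, one round of three-piece queries suffices for unambiguous even linear grammars (Theorem 1).

Our main results assume pseudorandom functions in NC¹. They say that a polynomial-time predictor for unambiguous linear languages cannot confine itself to queries with $o(\log n)$ pieces (Theorem 3), and cannot be non-adaptive, whatever words it asks (Theorem 4). Consequently, no efficiently computable and invertible encoding plays the role of Takada's control words for this class, even if it is chosen after seeing the samples (Corollary 2).

Hiding a hard function behind many copies of its argument is the idea of [10,13]. The difficulty is that a query may make the copies disagree, and a small unambiguous grammar cannot remember enough to compare them. The new construction in Section 4 places the parts of the argument at different scales and makes the inconsistent words cancel in pairs.

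Finally, we show unconditionally that well-chosen positive samples remove the obstacle (Theorem 6). The case of random samples with unrestricted adaptive queries is not decided here.

## 2. Notations and preliminaries

The empty word is $\lambda$ and the reversal of $w$ is $w^R$. Logarithms are binary. The *size* of a grammar is the total length of its productions. A linear grammar has productions $A\to uBv$ and $A\to u$. It is *even* if always $|u|=|v|$ in the former, and *unambiguous* if no word has two derivations.

A *predictor* is a randomized algorithm which is given a number $n$. The target is the language of an unknown grammar of size at most $n$. The predictor draws *samples* from an unknown distribution on words of length at most $n$, each labelled positive or negative, and asks membership queries. It then receives one more random word and must guess its label without further queries. For all targets and distributions, it must run in time polynomial in $n$ and err with probability at most $1/3$.

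A *k-splice* is a concatenation of at most $k$ *pieces*, each a letter or a factor of a sample already drawn. A predictor is *non-adaptive* if it draws its samples and writes down all its queries before receiving any answer.

We use the following standard assumption. It follows, for example, from the decisional Diffie–Hellman assumption [12].

**(PRF)** There is a probabilistic polynomial-time algorithm which, given $1^\sigma$, produces a circuit of fan-in two and depth $O(\log\sigma)$ for a function $f:\{0,1\}^\sigma\to\{0,1\}$, such that no probabilistic polynomial-time oracle algorithm distinguishes $f$ from a random function with non-negligible advantage.

By Barrington's theorem [4], such a circuit can be converted in polynomial time into a *branching program* of length $\sigma^{O(1)}$. This is a sequence of instructions, each reading one fixed input bit and updating a state which takes five values.

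## 3. Even linear languages

The *control word* of $w$ lists the pairs of letters met when $w$ is peeled from both ends, with the centre of $w$ as a specially marked last symbol. It is the derivation of $w$ in Takada's universal grammar. For an unambiguous even linear grammar of size $n$, the control words of its language are accepted by an unambiguous finite automaton with $O(n)$ states. The following standard rank argument (cf. [6]) is included for comparison.

**Theorem 1.** Unambiguous even linear grammars have a non-adaptive predictor whose queries are 3-splices.

*Proof.* Let the automaton have $q$ states and alphabet $\Omega$. Its characteristic function satisfies $\chi(uv)=\alpha(u)\beta(v)$ for vectors of dimension $q$ over GF(2), and $\alpha(ux)$ depends linearly on $\alpha(u)$.

Draw $m$ samples and find $\chi(uv)$ for all prefixes $u$ and suffixes $v$ of their control words. Either $uv$ is not a control word and the value is 0, or it is the control word of a 3-splice. Call two linear combinations of prefixes *similar* if they give the same row of this table.

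Given a new control word $x_1\cdots x_r$, solve a linear system for combinations $\gamma_1,\dots,\gamma_r$. Here $\gamma_i$ uses only prefixes followed by $x_i$ in some sample, $\gamma_1$ is similar to $\lambda$, and $\gamma_{i+1}$ is similar to $\gamma_ix_i$. Output $\chi(\gamma_rx_r)$.

A solution exists if each $\alpha(x_1\cdots x_{i-1})$ is spanned by the vectors of the prefixes allowed in $\gamma_i$. If each $\beta(x_i\cdots x_r)$ is spanned by the vectors of sample suffixes, every solution satisfies
$$\chi(x_1\cdots x_r)=\chi(\gamma_1x_1\cdots x_r)=\chi(\gamma_2x_2\cdots x_r)=\dots=\chi(\gamma_rx_r).$$
Among $m+1$ words, at most $q(|\Omega|+1)$ are indispensable for one of these $|\Omega|+1$ spans. By symmetry, the error probability is at most $q(|\Omega|+1)/(m+1)$. ∎

## 4. Shifted comparisons

Fix integers $s,K\ge2$ and $b,d\ge1$. Put $\ell_i=16^{K-i}$ for $1\le i\le K$, and $U=16s\ell_1$. A *position* is an integer $p$ with $|p|<KU$. *Level* $i$ is the set
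$$P_i=\{\,p \mid p \text{ is an odd multiple of } \ell_i,\ |p|<iU\,\}.$$
The levels are disjoint. Each is finer than the preceding one and extends further in both directions.

A *pair* $(x,y)$ assigns two values $x_p,y_p\in\{0,1\}^b$ to each position. Level $i$ is *uniform* if all the values $x_p,y_p$ with $p\in P_i$ are equal. The pair is *uniform* if every level is. Its *content* is then the list $z\in\{0,1\}^{bK}$ of the $K$ common values.

A *cut* is a half-integer marked on side $x$ or on side $y$. A pair is *d-cut* if at most $d$ cuts in total can be marked so that, on either side, any two positions of the same level with different values are separated by a cut.

Our aim is to single out the uniform pairs among the $d$-cut pairs while remembering only $O(d)$ values, however large $K$ is.

A *shift* for level $i$ is a multiple $o$ of $2\ell_i$ with $0\le o<5\ell_1$. Level $i$ *passes with shift* $o$ if

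(a) $x_p=y_{p+o}$ whenever $p$ and $p+o$ are in $P_i$,

(b) $y$ is constant on $\{p\in P_i\mid p\le\min P_i+o\}$, and

(c) $x$ is constant on $\{p\in P_i\mid p\ge\max P_i-o\}$.

A uniform level passes with every shift. If a level passes and either side is constant on it, then it is uniform.

**Lemma 1.** A level which passes with two different shifts is uniform.

*Proof.* Let the shifts be $o<o'$. By (a), $y_q=y_{q-(o'-o)}$ for all $q\in P_i$ with $q\ge\min P_i+o'$. By (b) for $o'$ and induction on $q$, side $y$ is constant on $P_i$. ∎

For $S\subseteq\{1,\dots,K\}$ put
$$o(S)=\sum_{j\in S}4\ell_j,\qquad o_i(S)=\sum_{j\in S,\ j<i}4\ell_j .$$
Then $o_i(S)$ is a shift for level $i$, and
$$4\ell_i\le o(S)-o_i(S)<5\ell_i\qquad\text{for } i\in S. \tag{1}$$
Let $T_S$ be the set of pairs in which every level $i$ passes with shift $o_i(S)$ and no level in $S$ is uniform.

**Lemma 2.** A uniform pair belongs to $T_S$ exactly when $S=\emptyset$. A non-uniform pair belongs either to no $T_S$ or to exactly two, whose index sets differ in one element.

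*Proof.* The first claim is clear. For a non-uniform pair, let $N$ be the set of non-uniform levels and let $\nu=\max N$. Membership in $T_S$ requires $S\subseteq N$. Adding or removing $\nu$ changes only the shifts of uniform levels, so it preserves membership.

Suppose that the pair is in $T_S$ and $T_{S'}$, and that the least element $i$ on which $S$ and $S'$ differ is smaller than $\nu$. Let $j$ be the next element of $N$ after $i$. Then $o_j(S)-o_j(S')=\pm4\ell_i$. By Lemma 1, level $j$ is uniform, a contradiction. ∎

**Lemma 3.** If a $d$-cut pair belongs to $T_S$, then $|S|\le d$.

*Proof.* Let $i\in S$. Side $x$ is not constant on $P_i$, so $x_p\ne x_{p+2\ell_i}$ for two neighbouring positions of $P_i$. By (c), both take part in comparisons (a). Hence $y$ also has different values at $p+o_i(S)$ and $p+2\ell_i+o_i(S)$. There are therefore a cut $\alpha_i$ on $x$ and a cut $\beta_i$ on $y$ with $|\beta_i-\alpha_i-o_i(S)|<2\ell_i$.

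By (1), the number $w_i=o(S)-\beta_i+\alpha_i$ satisfies $2\ell_i<w_i<7\ell_i$. Since $\sum_{j>i}7\ell_j<2\ell_i$, no nonempty sum of terms $\pm w_i$ with distinct indices is zero.

Consider the bipartite multigraph on the cuts which has an edge $\{\alpha_i,\beta_i\}$ for each $i\in S$. Along a cycle, the alternating sum of the $w_i$ would be zero. So the graph is a forest on at most $d$ vertices. ∎

Let $T_{\rm even}$ and $T_{\rm odd}$ be the unions of the $T_S$ with $|S|\le d$ and $|S|$ even or odd, respectively. By Lemma 2, each is a disjoint union.

We now represent pairs by words over $\{0,1,\#,@\}$. Fix $h\ge0$ and a fixed-length binary code $\langle p\rangle$ for the positions. A word is *well-formed* if it has the form $XY^R$, where
$$X=\prod_p \#\langle p\rangle x_pu_p,\qquad Y=\prod_p @\langle p\rangle y_pv_p .$$
The products are taken in increasing order of $p$, and their factors are called *cells*. The words $u_p,v_p\in\{0,1\}^h$ are called *appendices*.

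Let $A_1$ and $A_2$ be deterministic finite automata with at most $q$ states. A well-formed word is *approved* if $A_1$ accepts $X$ and $A_2$ accepts $Y$. Let $L(A_1,A_2)$ consist of the approved words whose pair is in $T_{\rm even}$ and the unapproved well-formed words whose pair is in $T_{\rm odd}$.

**Theorem 2.** The language $L=L(A_1,A_2)$ has an unambiguous linear grammar of size $(sq(h+1))^{O(1)}2^{O(K+db)}$. The same bound holds for the length of well-formed words. For a well-formed word $w$ we have:

(i) if its pair is uniform, then $w\in L$ exactly when $w$ is approved;

(ii) if $w$ is unapproved, or its pair is $d$-cut and non-uniform, then $w\in L$ exactly when its pair is in $T_{\rm odd}$.

*Proof.* By Lemma 2, a uniform pair lies in $T_{\rm even}$ and not in $T_{\rm odd}$. By Lemmas 2 and 3, a non-uniform $d$-cut pair lies in both or in neither. This proves (i) and (ii). The length bound is immediate.

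For each $S$ with $|S|\le d$ we construct a deterministic finite *reader*, which consumes a word from its two ends. It works in steps $t=-KU-o(S),\dots,KU$. In step $t$ it reads cell $t+o(S)$ of $Y$ from the right end, and then cell $t$ of $X$ from the left end, as far as these cells exist. It counts letters, checks the format, and simulates $A_1$ and $A_2$. It also checks membership in $T_S$, as follows.

Put $\Delta_i=o(S)-o_i(S)$. The value to be compared with $x_p$, $p\in P_i$, is read in step $p-\Delta_i$ and is kept until step $p$. So in step $t$ the reader needs the values belonging to the positions $p\in P_i$ with $t\le p\le t+\Delta_i$.

Group the levels $i$ according to the least $j\in S$ with $j\ge i$. In the group of $j$ we have $\Delta_i=\Delta_j<5\ell_j$, and all positions are multiples of $\ell_j$. The whole group thus needs at most five values. Levels for which there is no such $j$ have $\Delta_i=0$ and need one value together. Hence (a) requires at most $5d+1$ values.

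The positions in (b) lie in the interval $(-iU,-iU+6\ell_1)$. These intervals are disjoint for different $i$, so one stored value suffices for (b). The same holds for (c).

For each $i\in S$, one value and one bit suffice to check that $x$ is not constant on $P_i$. For a level which passes, this is equivalent to non-uniformity.

The reader accepts if the pair is in $T_S$ and the word is approved (for even $|S|$) or unapproved (for odd $|S|$). Its states become nonterminals, and its moves become productions $A\to aB$, $A\to Ba$ and $A\to\lambda$. It is deterministic and reads in a fixed order, so this grammar is unambiguous.

There are at most $2^K$ readers. Two readers of equal parity accept disjoint languages by Lemma 2. Two readers of different parity do so because of the approval condition. Joining their grammars under a new start symbol gives the required grammar. ∎

Each reader is even apart from its shift. It starts at the right end alone and finishes at the left end alone, and in between it takes one cell from each end in turn.

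## 5. Spliced and non-adaptive queries

We first fix parameters common to both lower bounds. Suppose that a predictor runs in time $n^c$, where $c$ is an integer. Let $s\ge\sigma$ be a polynomial in $\sigma$ which bounds the lengths of the branching programs for input lengths $\sigma$ and $2\sigma$. For a constant $b$, put
$$K=\lceil\log s\rceil,\qquad d=\lfloor(\log s)/b\rfloor .$$
In both proofs, $h$ and $q$ will be bounded by fixed powers of $s$ for large $\sigma$. Theorem 2 then bounds grammar size and word length by $n=s^C$, where the integer $C$ does not depend on $b$. Choose $b=cC+1$, so that
$$n^c\,2^{-bK}\le 1/s. \tag{2}$$

Let $f$ be pseudorandom. For a content $z$, write $f(z)$ for its value on $z$ padded with zeros. The *windows* are the intervals $(2(t-1)\ell_1,\,2t\ell_1)$ for $t=1,\dots,s$. Each contains a position of every level.

A finite automaton reading $X$ can *run the program of* $f$ by taking the bit for instruction $t$ from window $t$. It needs only a letter counter and the five program states. On a uniform pair with content $z$ it computes $f(z)$.

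**Theorem 3.** Assume (PRF), and let $k(n)=o(\log n)$. Unambiguous linear grammars over a four-letter alphabet have no predictor whose queries are all $k(n)$-splices, even if the queries are adaptive.

*Proof.* Take $h=0$. Let $A_1$ run the program of $f$, and let $A_2$ accept everything. A sample is the word of a uniform pair with uniformly random content $z$, with zeros at the positions outside the levels. By Theorem 2(i), its label is $f(z)$. For large $\sigma$ we have $2k(n)\le d$.

Consider a well-formed query divided into at most $k(n)$ pieces. On each side, mark a cut between two consecutive cells unless both lie within one piece. Each boundary between pieces causes at most two cuts, so there are at most $d$ cuts.

Because of the markers and position codes, a cell lying within a piece has the same side and position as in the sample from which the piece was taken. Samples are uniform, so the query is $d$-cut. Moreover, since $d<s$, some window has no cut on side $x$ and thus comes from a single sample. Hence a uniform query has the content of a sample.

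By Theorem 2, the following rule answers every query correctly.

1. Reject a word which is not well-formed.
2. For a uniform pair, give the label of a sample with the same content.
3. For any other pair, test membership in $T_{\rm odd}$.

The last test tries at most $2^K\le 2s$ sets and does not involve $f$.

Given an oracle for $f$, we can thus simulate the predictor in polynomial time, calling the oracle only to label samples. One more call checks its guess. We stop the predictor after $n^c$ steps, and reject in case 2 if there is no such sample.

If $f$ is pseudorandom, the guess is wrong with probability at most $1/3$. If $f$ is random, then by (2) the content of the last word is new with probability at least $1-1/s$. The guess is then wrong with probability at least $1/2-1/s$. This contradicts (PRF). ∎

An equivalence query can be simulated by testing the conjecture on fresh samples [1]. Counterexamples then become samples, and we obtain the following.

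**Corollary 1.** Assume (PRF). Unambiguous linear languages cannot be inferred exactly in polynomial time from equivalence queries, with conjectures evaluable in polynomial time, and membership queries which are $o(\log n)$-splices of the counterexamples.

To handle arbitrary queries, we authenticate the cells.

**Theorem 4.** Assume (PRF). Unambiguous linear grammars over a four-letter alphabet have no non-adaptive predictor, whatever the form of its queries.

*Proof.* Let $g$ be pseudorandom on $2\sigma$ bits and independent of $f$. Shorter arguments are padded. An appendix consists of $\sigma$ blocks, each having $s$ *fields* of $\sigma$ bits followed by one *tag bit*.

To draw a sample, choose a uniform pair as before and a random *salt* $r\in\{0,1\}^\sigma$. Put $r$ in every field. The $j$th tag bit of a cell is $g(r,\text{side},p,\text{value},j)$.

The automata $A_1$ and $A_2$ perform two checks, each on its own side.

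*Tag check.* In each block, run the program of $g$, with instruction $t$ taking its salt bit, if it needs one, from field $t$. Compare the result with the tag bit.

*Hash check.* For every two consecutive fields $r',r''$, including those in neighbouring cells, test $H(r')=H(r'')$. Here $H$ is a random linear map from $\mathrm{GF}(2)^\sigma$ to $\mathrm{GF}(2)^K$, chosen independently for each place and built into the automaton.

In addition, $A_1$ runs the program of $f$ and requires the result 1. The automata store a letter counter, one value, two program states and two $K$-bit vectors. So $h$ and $q$ are bounded as promised. A sample again has label $f(z)$.

We claim that each of the following events has probability $o(1)$.

(E1) Two samples have the same salt.

(E2) A query passes the hash checks although consecutive fields differ at more than $d/2$ places.

(E3) A query contains a cell whose fields all equal some $r$ and whose tag bits are correct, although no sample has a cell with this salt, side, position and value.

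The probability of (E1) is at most $n^{2c}2^{-\sigma}$. The samples are independent of the maps $H$, and so are the queries, because they are non-adaptive. Hence (E2) has probability at most $n^cs^{-d/2}$, and $d$ tends to infinity. For a random function $g$, (E3) has probability at most $n^c2^{-\sigma}$. This event can be tested in polynomial time with an oracle for $g$, since no query has to be answered first. Its probability is therefore negligible for pseudorandom $g$ too.

Suppose that none of the events occurs, and consider a well-formed query passing the tag and hash checks. Mark a cut between consecutive cells unless all fields of both cells are equal. As (E2) does not occur, there are at most $d$ cuts.

In a run of two or more cells without a cut, all fields hold the same salt, so the tag check evaluates $g$ correctly. As (E1) and (E3) do not occur, the run comes from a single sample. Thus the query is $d$-cut, and if it is uniform, it has the content of a sample.

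Given an oracle for $f$, choose $g$ and the maps $H$ and simulate the predictor. If a well-formed query fails a check, answer by testing $T_{\rm odd}$. Answer the other queries by the rule in the proof of Theorem 3. By Theorem 2, all answers are correct unless one of the three events occurs.

The error probability is thus at most $1/3+o(1)$ for pseudorandom $f$. For random $f$ it is at least $1/2-1/s$, as before. This contradicts (PRF). ∎

Theorem 4 rules out a general form of indirect inference. By an *encoding* we mean an injective map $\kappa$ from the words of length at most $n$ to nonempty words over an alphabet of polynomial size. It is given by polynomial-time procedures for computing $\kappa$ and for finding a preimage or reporting that there is none.

**Corollary 2.** Assume (PRF). No polynomial-time algorithm can, for all unambiguous linear targets $L$ and all distributions, find from labelled samples with probability at least $3/4$ an encoding under which the words of $L$ of length at most $n$ form the language of a polynomial-size unambiguous finite automaton.

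*Proof.* Apply the method of Theorem 1 to the encodings of fresh samples, with error at most $1/12$, answering its queries through their preimages. This gives a non-adaptive predictor, contrary to Theorem 4. ∎

## 6. Well-chosen positive samples

No assumption is needed in this section. All linear algebra is over GF(2), and "polynomial" means polynomial in $n$ and $|\Sigma|$.

A *parity grammar* of dimension $n$ consists of a space $V$ of row vectors of length $n$, a start vector $e_0$, matrices $M_a,N_a$ for $a\in\Sigma$, and a linear form $e\mapsto F_e(\lambda)$. For nonempty $w=aw'=w''b$, put
$$F_e(w)=F_{eM_a}(w')+F_{eN_b}(w'').$$
The grammar defines $F=F_{e_0}$. Thus it counts, modulo 2, derivations with productions $A\to aB$, $A\to Bb$ and $A\to\lambda$. By splitting productions and removing chain productions, an unambiguous linear grammar of size $n$ gives a parity grammar of dimension $O(n)$ for its characteristic function.

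Call a space $H$ of functions *closed* if for each $\gamma\in H$ there are $\gamma_a,\gamma'_b\in H$ such that
$$\gamma(w)=\gamma_a(w')+\gamma'_b(w'')\quad\text{whenever } w=aw'=w''b. \tag{3}$$
A finite-dimensional closed space containing $F$ gives a parity grammar for $F$.

**Theorem 5.** If $F$ has a parity grammar of dimension $n$, there are polynomially many contexts $(u,v)$ of polynomial length such that the span of the functions $t\mapsto F(utv)$ contains a closed space containing $F$.

*Proof.* Let $A$ be the algebra of noncommutative polynomials over $\Sigma$, and let $\Phi=V\otimes A$. Define, linearly on $\Phi$,
$$[e\otimes z](t)=F_e(zt),\qquad \mu(e\otimes z)=eM_z,\qquad D_b(e\otimes z)=\sum_{z=z'z'',\ z''\ne\lambda}eM_{z'}N_b\otimes z'',$$
where $M_z$ is the product of the matrices of the letters of $z$. Induction on $|z|$ gives
$$[\eta](tb)=[D_b\eta](t)+F_{\mu(\eta)}(tb). \tag{4}$$
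We also have $[\eta a](t)=[\eta](at)$, $\mu(\eta a)=\mu(\eta)M_a$, and $D_b(\eta a)=(D_b\eta)a+\mu(\eta)N_b\otimes a$.

Define right ideals $I_v\subseteq J_v$ and $A$-linear maps $\pi_v:J_v\to\Phi$ by
$$J_\lambda=A,\quad \pi_\lambda P=e_0\otimes P,\quad I_v=\ker(\mu\pi_v),\quad J_{bv}=I_v,\quad \pi_{bv}=D_b\pi_v .$$
The codimension of $I_v$ in $A$ is at most $n(|v|+1)$. By (4),
$$[\pi_vP](t)=\sum_uP(u)F(utv). \tag{5}$$
Put $R_b=\sum_zM_zN_b\,z$. Define row vectors of power series by $r_\lambda=e_0$ and $r_{bv}=r_vR_b$. Induction on $|v|$ gives
$$\pi_vP=\sum_uP(u)\sum_{u=u'z}r_v(u')\otimes z. \tag{6}$$
In the induction step, the term with $z=\lambda$ is $\mu(\pi_vP)N_b\otimes\lambda$, which vanishes on $I_v$.

*Step 1.* We find a small set $W$ of words such that $E^0_W=\sum_{v\in W}\pi_vI_v$ contains $\pi_{bv}I_{bv}$ for all $v\in W$ and $b\in\Sigma$.

Linear forms on $\Phi$ are columns $\xi$ of power series, acting by $e\otimes z\mapsto e\,\xi(z)$. By (6), $\xi$ annihilates $\pi_vI_v$ exactly when the series $r_v\xi$ annihilates $I_v$. Put
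$$Z_W=\{\xi\mid r_v\xi=0\text{ for all }v\in W\}.$$

If $W\subseteq W'$ and the spaces $Z_W$ and $Z_{W'}$ have the same constant terms, then they are equal. Indeed, any $\xi\in Z_W$ can then be written as $\xi'+\sum_a\xi_aa$ with $\xi'\in Z_{W'}$. Comparing last letters shows that each $\xi_a$ is in $Z_W$. For $v\in W'$ we have $r_v\xi=\sum_a(r_v\xi_a)a$. Induction on word length shows that all coefficients of $r_v\xi$ vanish.

Starting from $\{\lambda\}$, add words $bv$ with $v\in W$ as long as $Z_W$ decreases. After at most $n$ additions we reach a set $W_0$ for which $Z=Z_{W_0}$ is invariant under every $R_b$. Since $r_\lambda Z=0$, we get $r_vZ=0$ for all $v$. So $Z$ annihilates every $E^0_W$.

The map $\xi\mapsto(r_v\xi)_{v\in W_0}$ shows that the annihilator of $E^0_{W_0}$ has dimension at most $n(n+1)^2$ modulo $Z$. Now continue adding words $bv$ as long as $E^0_W$ increases. Each addition decreases the annihilator, so the process stops after at most $n(n+1)^2$ further additions.

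*Step 2.* Put $E^0=E^0_W$ and $E=\sum_{v\in W\cup\Sigma W}\pi_vJ_v$. Then
$$Ea\subseteq E,\qquad \mu E^0=0,\qquad D_bE^0\subseteq E.$$
Each $J_v/I_v$ has dimension at most $n$. By Step 1, a complement of $E^0$ in $E$ therefore has a basis $\Gamma$ of polynomially many elements $\pi_vP$.

The space $A/I_v$ has a prefix-closed basis of words [7]. Reducing $P$ modulo $I_v$, we may assume that it has at most $n(|v|+1)$ terms, each of at most that length. Let $\theta$ be the projection of $E$ onto $E^0$ along the span of $\Gamma$.

For $\eta\in\Gamma^+=\Gamma\cup\{e_0\otimes\lambda\}$, define
$$\rho(\eta,a,\lambda)=\theta(\eta a),\qquad \rho(\eta,a,bw)=\theta D_b\,\rho(\eta,a,w).$$
The maps $D_b$ only replace words by suffixes, and $\theta$ only subtracts combinations of $\Gamma$. So the span $E'$ of these elements has polynomial dimension $m$. It is generated by iterating the linear maps $\theta D_b$, and hence has a basis of elements $\rho(\eta,a,w)$ with $|w|<m$.

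Let $H$ be spanned by $[\Gamma^+]$ and $[E']$. It contains $F$. It is closed, because $[\eta](at)=[\eta a](t)$ for $\eta\in\Gamma^+$, and $[\rho](tb)=[D_b\rho](t)$ for $\rho\in E'$, and the right-hand functions lie in $H$.

Finally, by (4), $[\rho(\eta,a,w)]$ is a combination of $t\mapsto[\eta](atw)$ and the functions $t\mapsto[\eta'](tw')$, where $\eta'\in\Gamma$ and $w'$ is a prefix of $w$. By (5), polynomially many contexts of polynomial length suffice for all of $H$. ∎

The algorithm below follows a familiar plan [8,16]: take nonterminals from observed contexts and discard refuted productions. Here the nonterminals are linear combinations of contexts.

**Theorem 6.** There is an algorithm with the following property. Every language $L$ with an unambiguous linear grammar of size $n$ has a subset $Q_L$ of polynomial total length such that, given any finite $Q$ with $Q_L\subseteq Q\subseteq L$, the algorithm finds a parity grammar for $L$. It asks equivalence queries about parity grammars, and membership queries which are 3-splices of $Q$ and the counterexamples. Its time is polynomial in $|\Sigma|$, the total length of $Q$, and the length of the longest counterexample.

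*Proof.* For each context $(u,v)$ of Theorem 5, put in $Q_L$ a shortest word $utv\in L$, if there is one. Otherwise the function of that context is zero and can be omitted. The word has polynomial length, because $L\cap u\Sigma^*v$ has a linear grammar of polynomial size.

Let $\mathcal C$ consist of $(\lambda,\lambda)$ and all $(u,v)$ such that $utv\in Q$ for some $t$. A vector $\gamma\in\mathrm{GF}(2)^{\mathcal C}$ denotes the function $t\mapsto\sum\gamma_{u,v}F(utv)$. Let $\mathcal R$ be the space of tuples $(\gamma,(\gamma_a),(\gamma'_b))$ which satisfy (3) on all nonempty factors of the counterexamples received so far. It is found with 3-splice queries.

Compute the largest subspace $H$ in which every vector begins a tuple of $\mathcal R$ having all its components in $H$. A decreasing iteration finds it in at most $|\mathcal C|$ steps. By Theorem 5, $H$ contains $(\lambda,\lambda)$. Choose a tuple for each basis vector of $H$. Conjecture the resulting parity grammar, with start vector $(\lambda,\lambda)$ and final form $\gamma\mapsto\gamma(\lambda)$.

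If the chosen tuples satisfy (3) on all nonempty factors of a word, induction on length shows that the conjecture is correct on that word. So each counterexample decreases the dimension of $\mathcal R$. There are at most $(2|\Sigma|+1)|\mathcal C|$ counterexamples. ∎

## 7. Concluding remarks

For unambiguous even linear grammars, random samples provide all the pieces that a learner needs. For unambiguous linear grammars, a small sufficient set of positive samples still exists, but under (PRF) random sampling cannot replace it.

The lower bounds do not apply to a learner which is adaptive and also uses logarithmically many pieces or more. Angluin's algorithm [1], which repeatedly extends its own queries, is of this kind. Under (PRF), any polynomial-time predictor for all unambiguous linear languages must have both features.
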